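# Winning under k-Veto: An FPRAS When Attendance Probabilities Are Bounded Away from 0 and 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a given candidate wins an election whose voters attend independently at random. For all fixed $k$ and $\delta>0$, we give a fully polynomial-time randomized approximation scheme (FPRAS) for this probability under $k$-veto, provided that every attendance probability lies in $[\delta,1-\delta]$. The profile and the number of candidates are unrestricted, and the winning probability may be exponentially small. Two neighboring problems are hard for every $k\ge3$: unless NP = RP, there is no FPRAS for $k$-veto with probabilities in $\{1/2,1\}$, and none for $k$-approval even when all probabilities equal $1/2$. The algorithm is a Markov chain, which we analyze by combining online vector balancing with a discrete inequality of Brunn–Minkowski type.

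## 1 Introduction

The outcome of an election depends on who shows up as well as on what the voters prefer. Computational social choice has studied both sources of uncertainty, including random sets of voters [WF12] and random preferences [KK19]. In the model of Imber and Kimelfeld [IK21], the rankings are known and voter $i$ attends independently with probability $p_i$. Sampling then estimates a winning probability up to an additive error. Conditioning on an upset, or comparing two unlikely winners, requires a multiplicative guarantee.

Imber and Kimelfeld obtained such a guarantee for the probability of *losing*. For the probability of *winning*, they gave exact algorithms for plurality and veto and proved inapproximability for several other rules. They asked whether $k$-approval and $k$-veto admit an FPRAS for $k>1$. Since their reductions use voters who are certain to attend, they also asked whether hardness survives when every probability is $1/2$.

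We show that the two questions are linked. Our main result (Theorem 6) is an FPRAS for $k$-veto, for every fixed $k$, when the probabilities lie in a fixed interval $[\delta,1-\delta]$. Table 1 sets it against the hard cases.

| Attendance probabilities | $k$-veto | $k$-approval |
|---|---|---|
| all equal to $1/2$ | **FPRAS** [Thm. 6]; exact value #P-hard [Thm. 1] | no FPRAS [Thm. 2] |
| in $[\delta,1-\delta]$, $\delta$ fixed | **FPRAS** [Thm. 6] | no FPRAS [Thm. 2] |
| in $\{1/2,1\}$ | no FPRAS [Thm. 2] | no FPRAS [Thm. 2] |

*Table 1: The winning probability for fixed $k\ge3$. "No FPRAS" assumes NP ≠ RP.*

The first row has a purely combinatorial reading. Keep each edge of a $k$-uniform multi-hypergraph with probability $1/2$. The probability that a given vertex has *minimum* degree has an FPRAS, while the probability that it has *maximum* degree is NP-hard to approximate.

Once the number of vetoes of our candidate is fixed, winning is a hypergraph covering condition, and such conditions are in general hard to count approximately. However, when nobody is certain to attend, relaxing all the constraints by one unit changes the winning probability only polynomially. We can therefore afford a constant error in every constraint, but a growing error would give a superpolynomial bound. Most of the proof is devoted to keeping this error constant.

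Earlier counting algorithms do not cover this situation. Those for multidimensional knapsack need a constant number of constraints [MS04, GKM10]. Those for $b$-matchings, $b$-edge covers and log-concave Holant problems concern graphs, which correspond to $k=2$ [HLZ16, CG24, CCZ26].

We borrow several ideas:

- Balanced paths between two solutions come from Morris and Sinclair [MS04].
- Auxiliary states with learned weights come from Jerrum, Sinclair and Vigoda [JSV04].
- Lemma 3 is a variant of the discrete Prékopa–Leindler inequalities of [HKS21, GRST21].
- The determinant argument in Lemma 5 follows online row sampling [CMP16].

The main external ingredient is the online balancing theorem of Kulkarni, Reis and Rothvoss [KRR24], which we use only in the analysis. Guo, Spielman and Zhang [GSZ26] connect the two subjects in the other direction, obtaining vector balancing from a rapidly mixing Ising model.

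Section 2 fixes notation, and Section 3 gives the short hardness proofs. Section 4 develops tools for recombining two sets of voters. Section 5 presents the FPRAS, and Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Elections with Random Attendance

There are $n$ voters and $m$ candidates. We fix a candidate $c$ and call the others *rivals*. A *turnout* is a vector $x\in\{0,1\}^n$, and $P$ is the product distribution with $P(x_i=1)=p_i$. The $p_i$ are rational. If they lie in $[\delta,1-\delta]$, then changing one coordinate changes $P(x)$ by a factor of at most $1/\delta$.

Under $k$-approval, each attending voter approves her top $k$ candidates, and the most approved candidates win. Under $k$-veto, she vetoes her bottom $k$ candidates. Let $y_v(x)$ be the number of vetoes of $v$. Then $c$ *wins* if $y_c\le y_v$ for every rival $v$. We write $W$ for the probability of this event.

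A voter is *free* if she does not veto $c$, and she is *at* $v$ if she vetoes $v$. For a rival $v$, define:

- $D_v$, the number of free voters at $v$;
- $f_v(x)$, the number of them who attend, and $r_v(x)=D_v-f_v(x)$;
- $s_v(x)=y_v(x)-f_v(x)$, so that $\sum_v s_v\le k\,y_c$.

These functions are affine, and we extend them to $[0,1]^n$.

An FPRAS returns a number in $(1\pm\varepsilon)W$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. Constants, including those in $O(\cdot)$, depend only on $k$ and $\delta$.

### 2.2 Probabilistic Tools

For increasing events $A_v$ in a product space, *Harris's inequality* [H60] gives $P(\bigcap A_v)\ge\prod P(A_v)$. For any events such that each variable affects at most $k$ of them, *Finner's inequality* [F92] gives $P(\bigcap A_v)\le\prod P(A_v)^{1/k}$.

A random vector $e$ is *$C$-subgaussian* if $\mathbb E\exp(\langle e,u\rangle^2/C^2)\le2$ for all unit vectors $u$. The least such $C$ is a norm. We say *subgaussian* when $C=O(1)$. In that case, summing over sign patterns shows that for every constant $\beta$ and every set $I$ of coordinates,
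$$\mathbb E\exp\Big(\beta\sum_{v\in I}|e_v|\Big)\le 2e^{O(|I|)}.\tag{1}$$

**Online balancing [KRR24].** There is a randomized algorithm that receives a sequence of vectors of Euclidean norm at most $1$, fixed in advance but revealed one by one. It assigns each vector a sign on arrival, so that every signed prefix sum is $10$-subgaussian.

**Beck–Fiala rounding [BF81].** Let $u_1,\dots,u_q$ have entries in $\{-1,0,1\}$, with at most $k$ nonzero entries each. For every $a\in[-1,1]^q$ there are signs $\sigma_i$ with $\|\sum(\sigma_i-a_i)u_i\|_\infty\le2k$.

**Traces of Markov chains [AF02].** Consider a finite chain that is reversible with respect to weights $w$, and put $Q(a,a')=w(a)\Pr[a\to a']$. Its *trace* on a set $\mathcal C$ is the sequence of its visits to $\mathcal C$. The trace is reversible with respect to $w$, and it has two further properties.

- **(T1)** Its total flow from $S\subseteq\mathcal C$ to $\mathcal C\setminus S$ is the minimum of $\sum_{\{a,a'\}}Q(a,a')(g(a)-g(a'))^2$ over all functions $g$ that equal $1$ on $S$ and $0$ on $\mathcal C\setminus S$.
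- **(T2)** During one stationary step of the trace, the expected number of visits to a set $\mathcal O$ disjoint from $\mathcal C$ is at most $w(\mathcal O)/w(\mathcal C)$.

## 3 Hardness Results

Exact evaluation remains hard without certain voters, by a small change to a reduction in [IK21].

**Theorem 1.** *For fixed $k\ge2$, computing $W$ under $k$-veto is #P-hard when all $p_i=1/2$.*

*Proof.* As in [IK21], we reduce from counting the edge covers of a graph with edge set $E$. One voter vetoes $c$ and dummies $d_1,\dots,d_{k-1}$. For each edge, one voter vetoes its endpoints and $d_1,\dots,d_{k-2}$. If the first voter is absent, then $c$ wins. Otherwise, $c$ wins exactly when the attending edges form a cover. The number of covers is thus $2^{|E|}(2W-1)$. ∎

**Theorem 2.** *Let $k\ge3$ be fixed. Unless NP = RP, the winning probability has no FPRAS under $k$-approval with all $p_i=1/2$, or under $k$-veto with all $p_i\in\{1/2,1\}$.*

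*Proof.* Take an instance of maximum 3-dimensional matching with $t$ triples, where each element is in at most three triples. Its optimum $\mu$ is NP-hard to approximate within some constant factor [K91], and $\mu\ge t/7$. Replace each triple by $t$ copies, and let $Z$ be the number of matchings in the result. Then $t^\mu\le Z\le2^{7\mu}t^\mu$. A constant-factor estimate of $Z$ therefore determines $\mu$ within a factor $1+o(1)$.

For $k$-approval, each copy becomes a voter who approves its elements and $k-3$ private dummies. One further voter approves $c$ and $k-1$ private dummies. If she attends, $c$ wins exactly when the attending copies form a matching. Otherwise, $c$ wins only if nobody attends. The winning probability is $(Z+1)/2^n$.

For $k$-veto, each copy becomes a voter of probability $1/2$ who vetoes its elements and $d_1,\dots,d_{k-3}$. Add $3t$ certain voters who veto $c,d_1,\dots,d_{k-1}$. For each element $v$ that lies in $a_v$ copies, add $3t-a_v+1$ certain voters who veto $v,d_1,\dots,d_{k-1}$. Now $c$ wins exactly when the absent copies form a matching, so $W=Z/2^{t^2}$. ∎

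## 4 Recombining Two Turnouts

Given turnouts $X,Y$ and a vector $\zeta\in\{0,1\}^n$, define the *offspring* $Z,Z'$ by
$$Z_i=X_i+\zeta_i(Y_i-X_i),\qquad Z'=X+Y-Z.$$
A rule for choosing $\zeta$ is *online* if $\zeta_i$ depends only on the first $i$ coordinates of $Y-X$ and on a random seed independent of $(X,Y)$.

**Lemma 3.** *Let $P$ be a product distribution with full support, and let $S_1,S_2$ be nonempty sets of turnouts. There is a coupling $(X,Y)$ of $P(\cdot\mid S_1)$ and $P(\cdot\mid S_2)$ such that, for every online rule and all sets $\Omega,\Omega'$,*
$$\Pr[Z\in\Omega,\ Z'\in\Omega']^2\le\frac{P(\Omega)P(\Omega')}{P(S_1)P(S_2)}.$$

*Proof.* Generate the coordinates in order, using independent uniform $U_i\in[0,1]$. Set $X_i=1$ if $U_i\le P(x_i=1\mid S_1,\,x_{<i}=X_{<i})$. Define $Y_i$ likewise from $S_2$ and $Y_{<i}$, with the same $U_i$.

Fix the seed. Given the past $(X_{<i},Y_{<i})$, the difference $Y_i-X_i$ has at most one possible nonzero value, and $\zeta_i$ matters only when that value occurs. So we may assume that $\zeta_i$ is determined by the past.

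Let $\alpha$ be the product over $i$ of the conditional probability of the observed $Z_i$ given the past. Define $\alpha'$ likewise for $Z'$. At each step, the two factors are those of $X_i$ and $Y_i$ in some order. Hence
$$\alpha\alpha'=P(X\mid S_1)P(Y\mid S_2)=\frac{P(Z)P(Z')}{P(S_1)P(S_2)}.$$

For any distribution $\rho$ on turnouts, $\mathbb E[\rho(Z)/\alpha]\le1$. This is because each factor $\rho(Z_i\mid Z_{<i})/\Pr[Z_i\mid\text{past}]$ has conditional mean at most $1$. By Cauchy–Schwarz,
$$\mathbb E\sqrt{\rho(Z)\rho'(Z')/(\alpha\alpha')}\le1.$$
Take $\rho=P(\cdot\mid\Omega)$ and $\rho'=P(\cdot\mid\Omega')$, and average over the seed. ∎

We need two kinds of online rules. The first leads from $X$ to $Y$ one voter at a time.

**Lemma 4.** *Let $u_1,\dots,u_n$ be vectors of norm $O(1)$, revealed in order. There are randomized online choices $\zeta^0,\dots,\zeta^\tau\in\{0,1\}^n$ and numbers $t_0,\dots,t_\tau\in[0,1]$, with $\tau=O(n^2)$, such that:*

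- *$\zeta^0=\mathbf 0$ and $\zeta^\tau=\mathbf 1$;*
- *consecutive choices differ in at most one coordinate;*
- *every sum $\sum_i(\zeta^s_i-t_s)u_i$ is subgaussian.*

*Proof.* Choose $q$ with $n\le2^q<2n$. For each multiple $t\in[0,1]$ of $2^{-q}$, round $t\mathbf 1$ one binary digit at a time, as in [LSV86]. That is, for $a=q,\dots,1$, change by $\pm2^{-a}$ each coordinate whose current $a$-th digit is $1$.

Use an independent copy of online balancing for each $a$. The input of a copy does not depend on its own seed, and all copies can process coordinate $i$ when it arrives. The result $\zeta(t)$ is online. Every prefix of $\sum_i(\zeta_i(t)-t)u_i$ has subgaussian norm $O(\sum_a2^{-a})=O(1)$.

Pass from $\zeta(t)$ to $\zeta(t+2^{-q})$ by replacing coordinates from left to right. Relative to $t$, the error of an intermediate vector is the sum of a prefix error, a suffix error, and a vector of norm $O(n2^{-q})=O(1)$. ∎

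The second rule has bounded error on a prescribed set of coordinates, at the price of postponing a few decisions.

**Lemma 5.** *Let $u_1,\dots,u_n$ have entries in $\{-1,0,1\}$, with at most $k$ nonzero entries each. Let $T$ be a known set of at most $d$ coordinates, where $d\ge16$. A randomized online algorithm can sign all the vectors on arrival, except for $O(d\sqrt{\log d}\,\log\log d)$ postponed ones, with the following guarantee.*

*There are random vectors $g,h$ that vanish on $T$, with $g$ subgaussian and $\mathbb E\|h\|_1=O(d\log\log d)$. With probability at least $0.99$, the postponed vectors can be signed so that*
$$\Big\|\sum_i\sigma_iu_i-g-h\Big\|_\infty=O(1).$$

*Proof.* Let $t_i\in\mathbb R^d$ be the restriction of $u_i$ to $T$, padded with zeros. Put $\gamma=1/(C\sqrt{\log d})$ for a large constant $C$. Maintain a $d\times d$ matrix $B$, initially $\gamma I$. When $u_i$ arrives, compute $a_i=B^{-1}t_i$.

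- If $\|a_i\|_2\le1$, obtain $\sigma_i$ by feeding the concatenation $(a_i,u_i)/\sqrt{k+1}$ to online balancing.
- Otherwise, postpone $u_i$ and add $\gamma\,t_ia_i^{\mathsf T}/\|a_i\|_2^2$ to $B$.

A postponement multiplies $\det B$ by $1+\gamma$, and it increases the sum of the singular values by at most $\gamma\sqrt k$. After $q$ postponements, the AM–GM inequality gives $(1+\gamma)^q\le(1+q\sqrt k/d)^d$. Hence $q=O((d/\gamma)\log(1/\gamma))$.

Let $S_j$ be the sum of $\sigma_ia_i$ over the signed indices $i\le j$. Substituting the current value of $B$ into $t_i=Ba_i$ gives
$$\sum_{i\text{ signed}}\sigma_it_i=\gamma S_n+\sum_{j\text{ postponed}}c_jt_j,\qquad c_j=\gamma\,\frac{\langle a_j,S_n-S_j\rangle}{\|a_j\|_2^2}.$$
The vectors $a_j$ do not depend on the seed. So each $c_j$ and each entry of $\gamma S_n$ is $O(\gamma)$-subgaussian. For large $C$, all of them lie in $[-1,1]$ with probability at least $0.99$.

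In that case, apply Beck–Fiala rounding to the coefficients $-c_j$. Outside $T$, let $g=\sum_{\text{signed}}\sigma_iu_i$ and $h=-\sum c_ju_j$. On $T$, these two sums add up to $\gamma S_n$, which is bounded. Finally, $\mathbb E\|h\|_1=O(q\gamma)$. ∎

## 5 Approximate Winning Probability

**Theorem 6.** *For every fixed $k$ and $\delta\in(0,1/2]$, there is an FPRAS for the winning probability under $k$-veto on instances with all $p_i\in[\delta,1-\delta]$. The degree of the polynomial depends on $k$ and $\delta$.*

The proof occupies this section. The case $k=1$ is solved exactly in [IK21], so assume $k\ge2$. Let $N$ be the maximum of $n+m+\lceil1/\varepsilon\rceil$ and a large constant, and put
$$R=\lceil N/\delta\rceil^k,\qquad L=\ln R.$$
A quantity of the form $e^{O(L)}$ is thus polynomial in $N$.

### 5.1 Fixing the Number of Vetoes of $c$

**Lemma 7.** *For all integers $j,b\ge0$, we have $P(y_c\le\min_vy_v+j)\le R^jW$ and $P(y_c\le b)\le R^bW$.*

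*Proof.* Suppose that $c$ loses, and pick an attending voter at $c$. For each rival $v$ whom she vetoes and who has $y_v<y_c$, also pick an attending voter at $c$ who is not at $v$. Remove these at most $k$ voters.

No difference $y_c-y_v$ increases, and every positive one decreases. A turnout has at most $(n+1)^k$ preimages, counting itself, and $P$ changes by a factor of at most $\delta^{-k}$. This proves the first bound by induction. For the second, remove all attending voters at $c$. ∎

Write $W=\sum_bW_b$, where $W_b=P(y_c=b\text{ and }c\text{ wins})$. Since $R\ge N^2$, it suffices to estimate each $W_b$ within an additive error of $W/R$. Call $b$ *relevant* if $W_b\ge W/R$. Otherwise, $0$ is a good estimate.

Dynamic programming computes the distribution of $y_c$ and samples turnouts conditioned on its value. By Lemma 7, direct sampling then handles every constant $b$. From now on, $b$ exceeds a large constant.

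Put $\eta=\delta/4$ and $q_v=P(f_v<b)$. The next lemma says that few rivals are short of free voters, and that the rivals with very many free voters can be ignored.

**Lemma 8.** *There are constants $M\ge2$ and $C_0$ such that every relevant $b$ satisfies*
$$\#\{v:D_v\le(1+\eta)b\}\le C_0L\qquad\text{and}\qquad\sum_{v:D_v>Mb}q_v\le C_0L.\tag{2}$$

*Proof.* By Lemma 7 and relevance,
$$P(c\text{ wins}\mid y_c=b)\ge R^{-b-1}.\tag{3}$$

Condition on the voters at $c$, with $y_c=b$. All but $k/\eta$ rivals have $s_v\le\eta b$. If such a rival has $D_v\le(1+\eta)b$, then $\mathbb Ef_v\le(1-3\eta)b$, while winning requires $f_v\ge(1-\eta)b$. By Hoeffding's inequality, this has probability at most $e^{-4\eta^2b}$. Finner's inequality and (3) give the first bound.

For the second bound, let $M_0=1+4k/\delta$. Repeatedly remove a rival with at most $M_0b$ remaining free voters, together with those voters. Let $V_0$ and $E_0$ be the removed rivals and voters.

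We have $|E_0|\le M_0b|V_0|$, so at least half of $V_0$ has $D_v\le2kM_0b$. Given the voters at $c$, all but $kb$ of these rivals have $s_v=0$. Each such rival gets no veto with probability at least $\delta^{2kM_0b}$. Finner's inequality and (3) yield $|V_0|\le Le^{O(b)}$. Hence $k(|E_0|+b)\le Le^{C'b}$ for a constant $C'$.

Let $\mathcal E$ be the event counted by $W_b$. Let $\mathcal E^-$ be the event that $y_c=b$ and all rivals have $y_v\ge b-1$. Lemma 7 gives $P(\mathcal E^-)\le R^2P(\mathcal E)$. So some outcome $\sigma$ of the voters in $E_0$ and the voters at $c$ satisfies
$$P(\mathcal E\mid\sigma)>0\qquad\text{and}\qquad P(\mathcal E^-\mid\sigma)\le R^2P(\mathcal E\mid\sigma).$$
The constraints of $V_0$ are determined by $\sigma$, and they hold.

For $v\notin V_0$, put $q'_v=P(y_v<b\mid\sigma)$. More than $M_0b$ voters at $v$ are undetermined. If $\pi_i$ is the probability that exactly $i$ of them attend, then adding one voter shows that $\delta(M_0-1)b\,\pi_{i-1}\le i\,\pi_i$ for $i\le b$. Therefore $P(y_v<b-1\mid\sigma)\le q_v'/(4k)$.

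The inequalities of Harris and Finner now give
$$P(\mathcal E^-\mid\sigma)\ge e^{-\sum q'_v/(2k)},\qquad P(\mathcal E\mid\sigma)\le e^{-\sum q'_v/k}.$$
Thus $\sum q'_v\le4kL$.

At most $Le^{C'b}$ rivals are vetoed by a voter in $E_0$ or by an attending voter at $c$. Every other rival with $D_v>0$ lies outside $V_0$ and has $q'_v=q_v$. By Chernoff's bound, we can choose $M$ so that $D_v>Mb$ implies $q_v\le e^{-C'b}\le1/2$. The second bound follows. ∎

Condition (2) can be checked in polynomial time, and we return $0$ if it fails. Assume that it holds, and let $U=\{v\ne c:D_v\le Mb\}$.

### 5.2 Stages

Give each $v\in U$ a threshold $\theta_v$, initially $0$. Raise the thresholds to $b$, one rival after another and one unit at a time. Each threshold vector is a *stage*. At a given stage, put $J=\lfloor b/4\rfloor$ and
$$A_j=\{x:\ y_c\le b,\ \ y_v\ge\theta_v-j\text{ for all }v\in U\},\qquad F=\sum_{j=0}^JR^{-20j}P(A_j).$$
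Let $\pi$ be the distribution on pairs $(x,j)$, with $0\le j\le J$ and $x\in A_j$, given by $\pi(x,j)=R^{-20j}P(x)/F$.

Write $P_c=P(y_c\le b)$, and call the stage *live* if $F\ge R^{-3b}P_c$. At a live stage,
$$P(A_j)\le R^{20j}F\quad\text{for all }j\ge0.\tag{4}$$
For $j>J$, this follows from $P(A_j)\le P_c$.

If $F^+$ belongs to the next stage, then $F\le R^{20}F^++R^{-20J}P_c$. At a live stage, this gives
$$F^+/F\ge R^{-20}/2.\tag{5}$$

At the last stage, apply Harris's inequality to the free voters. Together with (2), it shows that $A_j\cap\bigcap_{v\notin U,\,v\ne c}\{f_v\ge b\}$ has probability at least $e^{-2C_0L}P(A_j)$. By Lemma 7, that probability is at most $R^jW$. So the last stage satisfies
$$W_b=F\cdot\pi(j=0,\ y_c=b,\ c\text{ wins}),\qquad F\le2e^{2C_0L}W.\tag{6}$$

By (5) and (6), it remains to sample from $\pi$ at live stages. Fix one. Let $v^*$ be the rival whose threshold is being raised, and call the rivals before it *finished*. Split the finished rivals into
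$$H=\{v:D_v\le(1+\eta)b\},\qquad G=\{v:D_v>(1+\eta)b\}.$$
By (2), $|H|=O(L)$.

### 5.3 Typical Turnouts

Choose a constant $\beta\ge1$ with $\frac34\delta(e^\beta-1)\ge M+1$. Define
$$\varphi(a)=\ln(1+e^{\beta a}),\qquad\ell_v(x)=\ln\frac{D_v+1}{r_v(x)+1},$$
$$\Phi_j(x)=\sum_{v\in G}\varphi(b-j-y_v(x))+\sum_{v\in H}\ell_v(x).$$
The first sum measures how many rivals in $G$ are near or below their threshold. The term $\ell_v$ measures the cost of finding one more veto for $v$.

The function $\Phi_j(x)$ is jointly convex in $(x,j)$ and nonincreasing in $j$. We also use three stability properties:

- $\ell_v$ is $1$-Lipschitz in $f_v$.
- $\varphi$ is $\beta$-Lipschitz, and $\varphi(a+O(1))=O(\varphi(a))$.
- For a subgaussian vector $e$ and any real numbers $a_v$,
$$\mathbb E\exp\Big(\sum_v\varphi(a_v+e_v)\Big)\le2\exp\Big(O\Big(\sum_v\varphi(a_v)\Big)\Big).\tag{7}$$

To obtain (7), use $1+e^{\beta(a_v+e_v)}\le(1+e^{\beta a_v})(1+\varphi(a_v)e^{\beta|e_v|})$, expand the product over $v$, and apply (1).

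Given a constant $K$, call $(x,j)$ *good* if $\Phi_j(x)\le KL$.

**Lemma 9.** *For every constant $a$ there is a constant $K$ such that $\pi(\text{not good})\le R^{-a}$ at every live stage.*

*Proof.* Fix $j\le J$. We bound three tails inside $A_j$ in terms of $P(A_{j+1})$.

We will remove attending free voters one by one. A voter is *available* if she shares no vetoed rival of $U$ with a voter already removed. Each removal makes at most $kMb$ voters unavailable. Removing only available voters from $x\in A_j$ produces some $x'\in A_{j+1}$.

*The sum over $H$.* At most $2k$ rivals in $H$ have $f_v<b/4$, since each of them has $s_v>b/2$. They contribute at most $2kL$. Process the others in decreasing order of $\ell_v(x)$. If $v$ has at least $b/8$ available voters, remove a uniformly random one and call $v$ *served*.

After $i$ removals, at most $8k^2Mi$ rivals have been skipped. So a constant fraction of every prefix of the order is served. The served set $I$ therefore carries a constant fraction of the sum of $\ell_v(x)$ over the processed rivals.

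For $v\in I$ we have $r_v(x')=r_v(x)+1$ and $D_v+1\le3b$. Hence $P(x)$ times the probability of the choices made is at most
$$P(x')\prod_{v\in I}\frac8{\delta b}\le P(x')\prod_{v\in I}\frac{24\,e^{-\ell_v(x)}}{\delta\,r_v(x')}.$$
Given $x'$ and $I$, there are at most $\prod_{v\in I}r_v(x')$ ways to undo the removals. Summing gives
$$P\Big(A_j,\ \sum_{v\in H}\ell_v>s\Big)\le e^{O(L)-\Omega(s)}P(A_{j+1}).\tag{8}$$

*Tight rivals.* Let $n_0(x)$ count the finished rivals with $y_v=b-j$. If $n_0\ge s\ge4k$, then at least $sb/(2k)$ attending free voters are at these rivals. Remove $q=\lfloor\delta s/(12k^2M)\rfloor$ available ones in sequence. There are at least $(sb/(4k))^q$ ways to do so.

In $x'$, at most $kq$ finished rivals have $y_v<b-j$, and each removed voter is at one of them. So at most $(kqMb)^q$ sequences lead to $x'$. It follows that
$$P(A_j,\ n_0\ge s)\le\Big(\frac{4k^2Mq}{\delta s}\Big)^qP(A_{j+1})\le3^{-q}P(A_{j+1}).\tag{9}$$

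*The sum over $G$.* On $A_j$, this sum is at most $\Psi=\sum_{v\in G}\psi_v$, where $\psi_v=e^{\beta(b-j-y_v)}\le1$. Consider the process in which free voter $i$ joins at rate $p_i$ and leaves at rate $1-p_i$, with moves out of $A_j$ suppressed. It is reversible for $P(\cdot\mid A_j)$. Let $\mathcal L$ be its generator.

At most $(n_0+1)Mb$ departures are suppressed, and $\sum\psi_vf_v\ge\frac34b\Psi-kb$. Therefore
$$\mathcal L\Psi\ge\delta(e^\beta-1)\Big(\tfrac34b\Psi-kb-k(n_0+1)Mb\Big)-Mb\Psi\ \ge\ b\big(\Psi-C(n_0+1)\big)$$
for a constant $C$. Stationarity and convexity give
$$0=\mathbb E\,\mathcal L(\Psi-s)_+\ge\mathbb E[\mathbf 1_{\Psi>s}\,\mathcal L\Psi].$$
Since $n_0+1\le N$, for $s\ge2$ this implies
$$P(A_j,\ \Psi>s)\le(CN+1)\,P\big(A_j,\ C(n_0+1)>s/2\big).\tag{10}$$

Together, (8)–(10) give $P(A_j,\ \Phi_j>KL)\le e^{O(L)-\Omega(KL)}P(A_{j+1})$, with constants independent of $K$. Sum over $j$ using (4). ∎

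### 5.4 A Midpoint Inequality

We first bound the probability of turnouts that are cheap to repair. Fix an integer constant $\kappa$. The *deficit* of a finished rival is $\Delta_v=(b-j-\kappa-y_v)_+$. Let $\mathcal R_j$ be the set of turnouts that satisfy:

1. $y_c\le b+\kappa$ and $y_{v^*}\ge\theta_{v^*}-j-\kappa$;
2. $\sum_{v\in G}\varphi(b-j-y_v)\le\kappa L$;
3. $\Delta_v\le r_v$ for all $v\in H$;
4. $\sum_{v\in H}\Delta_v(1+\ell_v)\le\kappa L$.

**Lemma 10.** *At a live stage, $P(\mathcal R_j)\le e^{O(L)}R^{20j}F$, where the constant depends on $\kappa$.*

*Proof.* Start from $z\in\mathcal R_j$, and process the finished rivals in a fixed order. If $v$ has current deficit $d_v$, add a uniformly random set of $d_v$ absent free voters at $v$.

While $v$ is in deficit, the number of absent free voters at $v$ exceeds its deficit by the fixed amount $g_v=r_v(z)-\Delta_v(z)$. This amount is nonnegative for $v\in H$ and exceeds $\eta b$ for $v\in G$. So the procedure is well defined. The probability of the choice at $v$ is
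$$\binom{g_v+d_v}{d_v}^{-1}\le\binom{D_v}{d_v}^{-1}\prod_{i=1}^{\Delta_v(z)}\frac{D_v}{g_v+i}.$$
The last product is at most $(M/\eta)^{\Delta_v}$ for $v\in G$, and at most $(2e^{1+\ell_v(z)})^{\Delta_v}$ for $v\in H$. By conditions 2 and 4, these bounds multiply to $e^{O(L)}$. The same conditions give $\sum\Delta_v=O(L)$, so the result $z'$ satisfies $P(z)\le e^{O(L)}P(z')$.

To recover $z$ from $z'$, process the rivals in reverse order. We need to be told $d_v$ only when the current $y_v$ equals $b-j-\kappa$. Such a rival has $y_v(z)\le b-j-\kappa$, so there are $O(L)$ of them. The required numbers have total $O(L)$, and hence they form one of $e^{O(L)}$ lists.

For a fixed $z'$ and list, the weights $\prod\binom{D_v}{d_v}^{-1}$ sum to at most $1$ over all ways to undo the additions. So $P(\mathcal R_j)$ is at most $e^{O(L)}$ times the probability of the set of results.

Finally, removing at most $\kappa$ voters at $c$ takes any result into $A_{j+2\kappa}$. This costs a factor of at most $R^\kappa$, and (4) completes the proof. ∎

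Put $H^+=H\cup\{c,v^*\}$. A *level* is a pair $\lambda=(j,\xi)$ with $0\le j\le J$, $\xi\in\mathbb Z^{H^+}$ and $\|\xi\|_1\le C_1L$. There are $e^{O(L)}$ levels. Let $\Omega_{j,\xi}$ be the set of turnouts with
$$y_c\le b+\xi_c+2,\qquad y_v\ge\theta_v-j+\xi_v-2\quad(v\in H\cup\{v^*\}),\qquad\Phi_j\le K'L.$$
The constants $C_1$ and $K'$ are chosen in the proof of Lemma 12. Only $K'$ depends on $K$.

A single set $\Omega_{j,\xi}$ may be far more likely than $A_j$. The next lemma shows that the opposite shift compensates for this.

**Lemma 11.** *At a live stage, for all levels $(j,\xi)$ and $(j',-\xi)$,*
$$P(\Omega_{j,\xi})\,P(\Omega_{j',-\xi})\le e^{O(L)}R^{20(j+j')}F^2,$$
*where the constant depends on $K'$.*

*Proof.* Assume that both sets are nonempty, and couple them by Lemma 3. Put $\bar j=\lceil(j+j')/2\rceil$. A bar over a function denotes its value at $(X+Y)/2$. The shifts cancel and $\Phi$ is convex, so
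$$\bar y_c\le b+2,\qquad\bar y_v\ge\theta_v-\bar j-2\quad(v\in H\cup\{v^*\}),\qquad\bar\Phi_{\bar j}\le K'L.$$

We give a rule that is online once it receives $O(L)$ bits of advice. For every $(X,Y)$, with probability at least $1/2$, some advice puts both offspring in $\mathcal R_{\bar j}$. One fixed advice string then succeeds with probability $e^{-O(L)}$, and Lemmas 3 and 10 give the claim.

Let $u_i$ be $Y_i-X_i$ times the indicator vector of the vetoes of voter $i$. Choosing $\zeta_i$ amounts to choosing the sign $\sigma_i=2\zeta_i-1$, and the offspring have veto vectors $\bar y\pm\frac12\sum\sigma_iu_i$. We sign the free voters by online balancing, which contributes a subgaussian error $e$. The voters at $c$ are signed independently, as follows.

*Case $b\le L$.* At most $2b+4$ voters at $c$ have $u_i\ne0$. The advice lists Beck–Fiala signs for them. Put $T=H^+$ and $g=h=0$.

*Case $b>L$.* Sort the numbers $\bar\ell_v$, $v\in H$, in decreasing order, and pad the list with zeros. Their sum is $O(L)$. The sum of $1/d$ over
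$$L/(\ln L)^{0.9}\le d\le L/(\ln L)^{0.6}$$
is $\Omega(\log\log L)$. So for some $d$ in this range, the $d$-th entry $\Lambda$ satisfies
$$d\Lambda=O(L/\log\log L).\tag{11}$$
In particular, $e^\Lambda=L^{o(1)}$.

Let $T$ consist of $c$, $v^*$, the $d$ rivals in $H$ with the largest $\bar\ell_v$, and the $d$ rivals in $H$ with the largest $\bar s_v$. If $|H|<d$, take all of $H$. Apply Lemma 5 with the bound $2d+2$ on $|T|$. It postpones $o(L)$ vectors. The advice consists of $d$, $T$ and the postponed signs.

In both cases, with probability at least $0.99$, the voters at $c$ contribute an error of $(g+h)/2+O(1)$ in each coordinate, where $g$ and $h$ vanish on $T$. We now check the four conditions for either offspring $Z$, taking $\kappa$ large.

*Condition 1.* We have $c,v^*\in T$ and $e_c=0$. Also $e_{v^*}=O(1)$ with probability at least $0.99$.

*Condition 2.* This holds with probability at least $0.9$. Use (7) for $e+g/2$, the bound $\varphi(a+O(1))=O(\varphi(a))$ for the bounded error, and the Lipschitz property with $\mathbb E\|h\|_1=O(L)$ for $h$.

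*Condition 3.* Since $y_v(Z)+r_v(Z)=D_v+s_v(Z)$, it suffices to show that $D_v+s_v(Z)\ge\bar y_v-O(1)$. For $v\in T$, this follows from $s_v(Z)\ge\bar s_v-O(1)$.

For $v\in H\setminus T$, we are in the case $b>L$, and
$$\bar s_v\le k(b+2)/d=bL^{-1+o(1)}.$$
Hence $D_v\ge\bar y_v-\bar s_v\ge b/2$, and
$$\bar r_v\ge(b/2)e^{-\Lambda}-1\ge\bar s_v.$$
Therefore $D_v=\bar y_v-\bar s_v+\bar r_v\ge\bar y_v$.

*Condition 4.* We have $\Delta_v\le|e_v|+|g_v|+|h_v|$ and $\ell_v(Z)\le\bar\ell_v+|e_v|$. Since $e$ is independent of $(g,h)$, the resulting upper bound on the sum has expectation
$$O\Big(\sum_{v\in H}(1+\bar\ell_v)(1+\mathbb E|h_v|)\Big).$$
If $h=0$, this is $O(L)$. Otherwise, $h$ vanishes wherever $\bar\ell_v>\Lambda$, so the extra term is $O((1+\Lambda)d\log\log d)$. That is $O(L)$ by (11). Markov's inequality gives condition 4 with probability at least $0.9$.

All conditions hold for both offspring with probability at least $1/2$. ∎

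### 5.5 The Markov Chain

The chain has two kinds of states.

- A *central* state is a good pair $(x,j)$ in the support of $\pi$. Its weight is $R^{-20j}P(x)$.
- An *outer* state is a pair $(x,\lambda)$ with $x\in\Omega_\lambda$. Its weight is $\omega_\lambda P(x)$.

The parameters $\omega_\lambda$ are *valid* if $\omega_\lambda P(\Omega_\lambda)\ge F$ whenever $\Omega_\lambda$ is nonempty. We refer to $j$ or $\lambda$ as the *label* of a state.

With probability $1/2$ the chain stays put. Otherwise, it picks a uniformly random label and a uniformly random $i\in\{0,\dots,n\}$, and it flips $x_i$ if $i>0$. If the proposed pair is a state, the chain moves there with the Metropolis acceptance probability. For adjacent states, $Q(a,a')$ is thus $e^{-O(L)}\min(w(a),w(a'))$.

**Lemma 12.** *At a live stage with valid parameters, the trace on the central states has spectral gap $e^{-O(L)}$. The constant depends on $K$ but not on the parameters.*

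*Proof.* Partition the central states into two nonempty parts. In each part, keep only the heaviest label, which loses a factor of at most $J+1$. This gives labels $j_1,j_2$ and sets of turnouts $S_1,S_2$, with weights $w_i=R^{-20j_i}P(S_i)$.

By Cheeger's inequality, it suffices to show that the flow between the parts is at least $e^{-O(L)}w_1w_2/F$. Let $g$ attain the minimum in (T1).

*A path between the parts.* Couple $S_1,S_2$ by Lemma 3. Apply Lemma 4, where $u_i$ records the effect of $Y_i-X_i$ on all the $y_v$ and $f_v$. At a step with parameter $t$, these quantities for the offspring $Z$ equal their values at $(1-t)X+tY$ plus a subgaussian error $e$. For $Z'$, they equal their values at $tX+(1-t)Y$ minus $e$.

Put $j=\lfloor(1-t)j_1+tj_2\rfloor$ and $j'=j_1+j_2-j$. For $v\in H^+$, let $\xi_v$ be the error in $y_v$, rounded down.

Use (1) and a union bound over the $O(n^2)$ steps. With probability at least $3/4$, we have $\|\xi\|_1\le C_1L$ throughout, for a constant $C_1$ that is independent of $K$. Similarly, convexity and the stability properties of $\Phi$ give a constant $K'$ such that, with probability at least $3/4$, both $\Phi_j(Z)$ and $\Phi_{j'}(Z')$ are at most $K'L$ throughout.

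So with probability at least $1/2$, every step has
$$Z\in\Omega_{j,\xi}\qquad\text{and}\qquad Z'\in\Omega_{j',-\xi}.$$
In that case, the outer states $(Z,(j,\xi))$ form a path of the chain from $(X,j_1)$ to $(Y,j_2)$. Some move on this path changes $g$ by $\Omega(n^{-2})$.

*The weight of such moves.* By the pigeonhole principle, we can fix the position of this move, the flipped coordinate and the labels of its two ends, while keeping an event of probability $p=e^{-O(L)}$. Consider either end, and let $\Omega$ be the set of turnouts that occur there on this event.

If this end is central, the corresponding states have total weight at least $pw_i\ge pw_1w_2/F$. If it is outer, with label $\lambda=(j,\xi)$, then Lemma 3, validity and Lemma 11 give
$$\omega_\lambda P(\Omega)\ \ge\ \frac{F}{P(\Omega_{j,\xi})}\cdot\frac{p^2P(S_1)P(S_2)}{P(\Omega_{j',-\xi})}\ \ge\ e^{-O(L)}\frac{w_1w_2}{F}.$$

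The fixed flip is a bijection between the turnouts at the two ends, and it changes $P$ by a factor of at most $1/\delta$. So the total of $Q$ over these moves is at least $e^{-O(L)}w_1w_2/F$. Each of them changes $g$ by $\Omega(n^{-2})$, and (T1) gives the required flow. ∎

The trace is lazy, and its smallest stationary probability is at least $e^{-O(nL)}$. Hence it approaches $\pi(\cdot\mid\text{good})$ in polynomially many steps from any central state.

### 5.6 The Algorithm

Large parameters are valid, but they may trap the chain among the outer states. We start with $\omega_\lambda=2\delta^{-n}$ for every stage and level, and we reduce a parameter only when it delays the chain. The initial values are valid because $F\le2$.

A *run* proceeds as follows.

1. At the first stage, compute $F$ and sample from $\pi$ exactly by dynamic programming.
2. At every later stage, draw the samples from the trace, spaced by its mixing time. Start the chain at the first sample of the previous stage that satisfies the new constraints. Report failure if there is no such sample or if it is not good.
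3. Estimate $F^+/F$ by the fraction of samples that satisfy the next constraints. If the resulting estimate of $F^+$ is below $R^{-2b}P_c$, return $0$.
4. At the last stage, estimate $W_b$ using (6).
5. If the chain visits some level more than $V$ times within one stage, abandon the run. Halve the parameter of that stage and level, and begin a new run.

We choose the constants in an order that avoids circularity.

*The number of runs.* At a live stage, a valid parameter of a nonempty level is at least $F\ge R^{-3n}\delta^n$. So it can be halved only $O(nL)$ times while remaining valid. There are at most $mn+1$ stages and $e^{O(L)}$ levels. This gives a polynomial bound $\Gamma$ on the number of runs, and $\Gamma$ does not depend on $K$. We stop after $\Gamma$ runs, and we put $\alpha=1/(100N\Gamma)$.

*Accuracy.* Consider a run with valid parameters, and ignore step 5. Suppose first that the samples were independent draws from $\pi$. By (5), (6) and Chernoff's bound, polynomially many samples per stage achieve the following, except with probability $\alpha$:

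- every $F$ is estimated within a factor $1\pm1/(4R)$;
- the probability in (6) is estimated within $e^{-2C_0L}/(8R)$.

The number of samples does not depend on $K$. On this event, every stage at which we sample is live, and step 4 has error at most $W/R$. If step 3 returns $0$, then $W_b\le F^+\le2R^{-2b}P_c\le W/R$ by Lemma 7, so that answer is also good.

Now choose $K$ by Lemma 9, and then the spacing by Lemma 12. We make the actual samples, over all stages together, differ from such independent draws by at most $\alpha$ in total variation. We also make the starting states differ from stationary starts by at most $\alpha$ in total. This is possible because the first independent draw that satisfies the next constraints has exactly the next stage's distribution.

*Validity.* Let $\tau$ be the resulting polynomial bound on the number of trace steps per stage. Halving destroys validity only if $\omega_\lambda P(\Omega_\lambda)<2F$. The central states have weight at least $F/2$. By (T2), a chain with a stationary start visits such a level at most $4\tau$ times in expectation.

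Let $V$ be $4\tau/\alpha$ times the number of pairs of a stage and a level. By Markov's inequality, the probability that any such level is visited more than $V$ times is at most $\alpha$.

Thus a run with valid parameters fails, returns a bad estimate or destroys validity with probability at most $4\alpha$. A union bound over the $\Gamma$ runs and the at most $N$ values of $b$ bounds the total failure probability by $1/4$. Each run takes polynomial time because of step 5. This proves Theorem 6. ∎

## 6 Conclusions

For fixed $k$, the winning probability under $k$-veto has an FPRAS when attendance probabilities are bounded away from $0$ and $1$. For $k\ge3$, this separates $k$-veto from $k$-approval under uniform attendance, unless NP = RP. Under the same assumption, it also shows that certain voters can turn an approximable problem into an inapproximable one.

Several questions remain. The polynomial is large, and we do not know whether its degree must depend on $k$ and $\delta$. Lemma 7 needs only that each $1-p_i$ is at least inverse polynomial, whereas the rest of the proof uses constant bounds on both sides. Does the weaker assumption suffice? Finally, we have not treated scoring rules that give different penalties to the last $k$ positions.
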